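# A sharp threshold for infeasible local minimizers of random quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds for penalty and augmented Lagrangian methods usually assume that the iterates stay away from infeasible stationary points. We determine when feasibility can be guaranteed without such an assumption for $m$ Gaussian quadratic equality constraints in $n$ variables. There is a sharp threshold at

$$n-m=\sqrt{2n\log_3 2}\approx1.1233\sqrt n .$$

Above it, with high probability, the constraint violation has no infeasible local minimizer, and a curvature constraint qualification holds on all of $\mathbb R^n$ with a polynomial constant. Below it there are exponentially many infeasible local minimizers, and we compute the exact exponential rate of their packing number. In contrast, the usual first-order qualification has no polynomial constant whenever $m$ is proportional to $n$. Above the threshold, a momentum-based penalty method reaches an $\epsilon$-KKT point from any starting point with $\mathcal O(\epsilon^{-3})$ stochastic gradients.

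**Keywords:** Nonconvex optimization, constraint qualification, infeasible stationary point, random quadratic equations, phase transition, oracle complexity

**Mathematics Subject Classification:** 90C26, 90C30, 90C15, 60B20

## 1 Introduction

This paper concerns the constrained stochastic program

$$\min_{x\in\mathbb R^n}\ f(x)=\mathbb E[\tilde f(x;\zeta)]\qquad\text{s.t.}\qquad c_i(x):=\binom1x^{\!\top}Q_i\binom1x=0,\quad i=1,\dots,m. \tag{1}$$

The $Q_i$ are independent symmetric matrices of order $n+1$. Their entries on and above the diagonal are independent centered Gaussians, of variance $1$ on the diagonal and $1/2$ off it. We call this law GOE. We write

$$k=n-m\ge0,\qquad v(x)=\tfrac12\|c(x)\|^2 .$$

Problem (1) is feasible with high probability, even for $k=0$ [18].

With a large penalty parameter, penalty and augmented Lagrangian methods behave like descent methods for $v$, so they can stall at an infeasible point. Complexity analyses exclude this by assumption. The method MLALM of Shi, Wang and Wang [17] needs $\mathcal O(\epsilon^{-4})$ stochastic gradients to find an $\epsilon$-KKT point, or $\mathcal O(\epsilon^{-3})$ from a nearly feasible start. Their Assumption 5 is imposed at all infeasible iterates, and it implies there that

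$$\|\nabla v(x)\|\ge\gamma\|c(x)\|. \tag{2}$$

Conditions of this type also underlie [1, 12]. Recent papers restrict the regularity assumption to a region near the feasible set [11, 23], or bound only $\|\nabla v\|$ when no qualification holds [16].

Appendix C of [17] tests Assumption 5 on random quadratic constraints and finds that it starts to fail once there are somewhat more constraints than variables. Appendix D asks whether the requirement on all iterates can be relaxed. These observations suggest our question: how many random constraints can be imposed before some assumption on the trajectory becomes necessary?

The closest result is due to Montanari and Subag [13]. For homogeneous Gaussian polynomial systems on the sphere, they establish uniform negative curvature of the squared residual when $k\ge C\sqrt{n\log n}$, and use it to solve the system. Random least-squares landscapes with $m/n$ fixed have been studied by methods of statistical physics [8, 10]. For the Burer–Monteiro factorization, matching conditions for the absence and presence of spurious minimizers are known [5, 21], but the presence result uses specially constructed data. We know of no earlier sharp threshold for (1).

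### 1.1 Contributions

Define

$$\kappa_*=\sqrt{2\log2/\log3},\qquad \Sigma(\kappa)=\tfrac12\log2-\tfrac{\kappa^2}{4}\log3,$$

so that $\Sigma(\kappa_*)=0$. Fix $\delta>0$. The following statements hold with high probability.

1. If $k\ge(1+\delta)\kappa_*\sqrt n$, every $x\in\mathbb R^n$ satisfies $\|\nabla v(x)\|\ge n^{-6}\|c(x)\|$ or $\lambda_{\min}(\nabla^2v(x))\le-\|c(x)\|$ (Theorem 1).
2. If $m$ is proportional to $n$, condition (2) fails somewhere in the ball $\|x\|\le n$, for any fixed inverse polynomial $\gamma$ (Theorem 2). Thus the curvature alternative in item 1 cannot be dropped.
3. If $k\le(1-\delta)\kappa_*\sqrt n$, the largest separated family of infeasible local minimizers of $v$ has size $\exp(n\Sigma(k/\sqrt n)+o(n))$ (Theorem 3). This describes the typical instance, not only an expected count.
4. Above the threshold, $\mathcal O(\epsilon^{-3})$ stochastic gradients suffice from any starting point, with constants polynomial in $n$ and no assumption on the iterates (Theorem 4).

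Informally, there are about $2^{n/2}$ nearly feasible stationary points of $v$. Such a point is a minimizer when a GOE matrix of order $k+1$ is positive definite, which has probability about $3^{-k^2/4}$. Most of our work goes into showing that this prediction holds for typical instances.

Our model differs from the experiments in [17]: the data are Gaussian, and there is no planted solution, box or inequality constraint. Theorem 3 concerns the landscape and makes no claim of computational hardness.

### 1.2 Notation and preliminaries

Throughout, $n$ is large, and $c,C$ denote positive constants that may change. "With high probability" means with probability tending to one, uniformly in the stated range of $m$. The orthogonal projection onto $V$ is $P_V$. For a symmetric matrix $M$, its compression to $V$ is $M|_V$. Matrices carry the Frobenius inner product, so a GOE matrix is a standard Gaussian element of the space of symmetric matrices.

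Coordinates of $\mathbb R^{n+1}$ are numbered from $0$. We identify $\mathbb R^n$ with $e_0^\perp$ and write $P_0$ for the projection onto it. Let

$$T(u,u')=(u^\top Q_iu')_{i\le m},\qquad F(y)=T(y,y),\qquad Q(\mu)=\sum_i\mu_iQ_i .$$

A standard net argument shows that, with high probability,

$$\|T(u,u')\|\le C\sqrt n\,\|u\|\|u'\|\quad\text{for all }u,u'. \tag{3}$$

For $\omega=(y,\mu)\in\Omega:=\mathbb S^n\times\mathbb S^{m-1}$, put

$$F=F(y),\quad g=\sqrt2P_{y^\perp}Q(\mu)y,\quad A=\sqrt2P_{\mu^\perp}T(y,\cdot)\big|_{y^\perp},\quad W=Q(\mu)|_{y^\perp}.$$

For fixed $\omega$, these four objects are independent and standard Gaussian. The matrix $A$ has size $(m-1)\times n$, so $K:=\ker A$ has dimension $r:=k+1$ almost surely. For $u\perp y$,

$$F(y+u)=F+\sqrt2\,(Au+\langle g,u\rangle\mu)+T(u,u). \tag{4}$$

The *lift* of $x\in\mathbb R^n$ is $y=(1,x)/\|(1,x)\|$, and $c(x)=F(y)/y_0^2$. If $c(x)\neq0$, set $R=\|F(y)\|$ and $\mu=F(y)/R$. Then, for $z\perp e_0$,

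$$\frac{\|\nabla v(x)\|}{\|c(x)\|}=\frac{2\|P_0Q(\mu)y\|}{|y_0|},\qquad \frac{z^\top\nabla^2v(x)z}{\|c(x)\|}=\frac{4\|T(y,z)\|^2}{R}+2z^\top Q(\mu)z. \tag{5}$$

The following assumption is used only for the algorithm.

**Assumption 1** *The function $f$ is bounded below, and $\nabla\tilde f(x;\zeta)$ is unbiased for $\nabla f(x)$. For some $L\ge1$ and all $x,x'$, its variance is at most $L^2$, $\|\nabla f(x)\|\le L$, and $\mathbb E\|\nabla\tilde f(x;\zeta)-\nabla\tilde f(x';\zeta)\|^2\le L^2\|x-x'\|^2$.*

### 1.3 Outline

Section 2 introduces the curvature qualification and the algorithm. Section 3 collects auxiliary results. Section 4 proves the threshold, Section 5 bounds the oracle complexity, and Section 6 concludes.

## 2 A curvature qualification and a momentum-based penalty method

**Definition 1** *The constraints satisfy the curvature constraint qualification with constant $\gamma\in(0,1]$ if*

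$$\max\{\|\nabla v(x)\|,\,-\lambda_{\min}(\nabla^2v(x))\}\ge\gamma\|c(x)\|\quad\text{for all }x\in\mathbb R^n. \tag{6}$$

This is a strict saddle property in the spirit of [9], scaled by the violation. Second derivatives also replace first-order regularity in the theory of abnormal problems [2]. Because of the scaling, (6) controls the multiplier estimate $\beta c(x)$ as well as feasibility.

Let $\operatorname{Solve}(\Psi,x)$ return a point $x^+$ with

$$\Psi(x^+)\le\Psi(x),\qquad\|\nabla\Psi(x^+)\|\le\epsilon,\qquad\nabla^2\Psi(x^+)\succeq-I .$$

Below, $\Psi$ is always an explicit coercive quartic. Cubic regularization [15] therefore implements this routine without sampling $f$. We combine it with recursive momentum [6, 17].

**Algorithm 1**

**Require:** $x^0\in\mathbb R^n$, $\epsilon\in(0,1)$, $\gamma$, $L$.

1. Set $x=x^0$ and $\beta=32/\gamma^2$.
2. While $\beta<1/(\gamma\epsilon)$, replace $x$ by $\operatorname{Solve}(\beta v+\|\cdot-x\|^2,x)$ and then double $\beta$.
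3. Set $x^1=x$, $b=\lceil1/\epsilon\rceil$ and $\alpha=1/(2b)$.
4. For $t=1,\dots,b^2$, let $\nabla_t$ be the average of $\nabla\tilde f$ over $b$ fresh samples. With $d^1=\nabla_1(x^1)$, compute
$$d^t=\nabla_t(x^t)+(1-\alpha)\big(d^{t-1}-\nabla_t(x^{t-1})\big)\quad(t\ge2),$$
$$x^{t+1}=\operatorname{Solve}\big(\langle d^t,\cdot\rangle+\beta v+4L\|\cdot-x^t\|^2,\ x^t\big).$$
5. Return $\bar x=x^{t+1}$ for a uniformly random $t$, and $\bar\lambda=\beta c(\bar x)$.

## 3 Auxiliary lemmas

We freely use nets, Gaussian concentration and concentration on rotation groups [20]. We also need three known results.

**Fact 1** *Let $M$ be GOE of order $j$, and let $p_j=\mathbb P(M\succeq0)$, with $p_j=1$ for $j\le0$.*

*(i) $p_j=3^{-j^2/4+o(j^2)}$.*

*(ii) For every $\delta>0$ there is $\varepsilon>0$ such that, for large $j$, the probability that $M$ has at most $\varepsilon j$ eigenvalues below $-1$ is at most $3^{-(1-\delta)j^2/4}$.*

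*(iii) $\mathbb P(\lambda_{\min}(M)>-\sqrt j)\le e^{-cj^2}$.*

The spectral measure of $M/\sqrt j$ satisfies a large deviation principle with speed $j^2$ and a good rate function [4]. The minimum of this function over measures on $[0,\infty)$ is $(\log3)/4$, and it is the exponent in (i) [3, 7]. For (ii), apply the large deviation upper bound to the closed sets $\{\nu:\nu((-\infty,-\varepsilon))\le\varepsilon\}$ and let $\varepsilon\downarrow0$. Part (iii) holds because the limiting spectrum is $[-\sqrt2,\sqrt2]$.

**Fact 2** (Szarek [19]) *For $j\le n/2$, the $j$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.*

**Fact 3** (Hypercontractivity [14]) *Let $Y,Y'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho$. Then $\mathbb P(Y\in\mathcal A,\,Y'\in\mathcal A')\le[\mathbb P(Y\in\mathcal A)\,\mathbb P(Y'\in\mathcal A')]^{1/(1+\rho)}$.*

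**Lemma 1** *Let $\Gamma$ be an $m'\times n'$ standard Gaussian matrix, with $m'\le n'\le n$. The probability that at least $\ell$ of its $m'$ singular values are at most $t$ is bounded by $n^\ell(\sqrt n\,t)^{\ell^2}$.*

*Proof.* On this event there is an $\ell\times m'$ matrix $U$ with orthonormal rows and $\|U\Gamma\|\le t$. Choose a set $I$ of $\ell$ columns maximizing $|\det U_I|$. By Cramer's rule, the entries of $U_I^{-1}U$ have modulus at most one. Hence each row of $\Gamma$ indexed by $I$ lies within $\sqrt n\,t$ of the span of the rows outside $I$. That span has codimension at least $\ell$. For fixed $I$, the probability is therefore at most $(\sqrt n\,t)^{\ell^2}$. Sum over $I$. □

**Lemma 2** *Let $Y$ be standard Gaussian. Let $\mathcal S,\mathcal S'$ be subspaces whose principal angles have cosines $\rho_i<1$. Let $\xi\in\mathcal S$ and $\xi'\in\mathcal S'$ be independent, with densities $\psi,\psi'$ relative to the standard Gaussian measures. Then*

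$$\mathbb E[\psi(P_{\mathcal S}Y)\psi'(P_{\mathcal S'}Y)]\le\prod_i(1-\rho_i^2)^{-1/2}\ \mathbb E\,e^{\langle\xi,\xi'\rangle}.$$

*Proof.* For two standard normal variables with correlation $\rho$, the joint density at $(t,t')$ divided by the product of the marginals is

$$\frac{1}{\sqrt{1-\rho^2}}\exp\frac{2\rho tt'-\rho^2(t^2+t'^2)}{2(1-\rho^2)}\le\frac{e^{\rho tt'}}{\sqrt{1-\rho^2}}. \tag{7}$$

The inequality is equivalent to $2\rho^3tt'\le\rho^2(t^2+t'^2)$. Multiply (7) over the principal pairs and integrate. □

For $r\le2\sqrt n$, define the event

$$\mathcal H(\omega)=\{\,n^{-1}I\preceq W|_K\preceq(n^{1/4}\log n)I,\ \ |\operatorname{tr}W|\le1\,\}.$$

Its probability $p$ does not depend on $\omega$, and the event is independent of $(F,g,A)$. The trace condition removes an order-one correlation that would otherwise appear in Lemma 10.

**Lemma 3** *For every $\ell\ge0$, we have $p_r\ge p\ge p_{r-\ell}\exp(-C(\ell+1)\sqrt n\log^2n)$. In particular, $p=3^{-k^2/4}e^{o(n)}$.*

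*Proof.* Let $M$ be GOE of order $j\le2\sqrt n$. By Fact 1, $p_j\ge e^{-Cn}$, while $\mathbb P(\operatorname{tr}M>n)\le e^{-n^2/(2j)}$. A Gaussian shift gives

$$\mathbb P(M\succeq I/n)=\mathbb E\big[1_{\{M\succeq0\}}e^{-\operatorname{tr}M/n-j/(2n^2)}\big]\ge p_j/10 .$$

Suppose the leading block of order $j-1$ is at least $I/n$, the last diagonal entry is at least $1$, and the other entries of the last column have modulus at most $1/n$. Then $M\succeq0$ by a Schur complement. Thus $p_j\ge p_{j-1}e^{-C\sqrt n\log n}$.

If $M\succeq0$ and $\|M\|>n^{1/4}\log n$, some $u$ in a fixed $1/4$-net of the sphere has $u^\top Mu>\frac12n^{1/4}\log n$. This event is independent of $M|_{u^\perp}$. The total probability of this case is at most $9^je^{-\sqrt n\log^2n/8}p_{j-1}=o(p_j)$.

Finally, given $W|_K$, the remaining part of $\operatorname{tr}W$ is $N(0,n-r)$. Under the spectral bounds, $\operatorname{tr}(W|_K)\le2n^{3/4}\log n$. So the trace condition has conditional probability at least $e^{-C\sqrt n\log^2n}$. □

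## 4 Landscape analysis

### 4.1 Above the threshold

Call $x$ *bad* if

$$c(x)\ne0,\qquad\|\nabla v(x)\|<n^{-6}\|c(x)\|,\qquad\lambda_{\min}(\nabla^2v(x))>-\|c(x)\| .$$

Every infeasible local minimizer of $v$ is bad. Call a set of points *separated* if their lifts are at mutual distance at least $1/n$.

Let $\mathcal D(\omega)$ be the event that $\|W\|\le n$ and that there is a subspace $V\subset\{e_0,y\}^\perp$ of dimension at least $k-1$ on which

$$\|Az\|\le n^{-3}\|z\|,\qquad z^\top Wz\ge-\tfrac23\|z\|^2 .$$

We exclude the points $y=\pm e_0$ from all nets and integrals.

**Lemma 4** *(i) Assume (3). If $x$ is bad and $\omega$ is its pair in (5), then $\mathcal D$ holds at every point of $\Omega$ within $n^{-5}$ of $\omega$.*

*(ii) If $k\ge n^{0.1}$, then $\mathbb P(\mathcal D(\omega))\le3^{-(1-o(1))k^2/4}$ for each fixed $\omega$.*

*Proof.* (i) The space $V_0=\{z\perp e_0:T(y,z)=0\}$ has dimension at least $k$. By (5), $z^\top Q(\mu)z\ge-\frac12\|z\|^2$ on $V_0$. At a nearby pair $(y',\mu')$, take $V=V_0\cap y'^\perp$ and use (3).

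(ii) Let $U$ be spanned by the right singular vectors of $A$ on $\{e_0,y\}^\perp$ with singular value at most $1/n$, including the kernel. Fix $\delta>0$, take $\varepsilon$ from Fact 1(ii), and put $\ell=\lceil\varepsilon k/2\rceil$. By Lemma 1, $k\le\dim U<k+\ell$ outside an event of probability $n^{\ell-\ell^2/2}\le3^{-k^2}$.

On $\mathcal D$, every unit $z\in V$ satisfies $\|z-P_Uz\|\le n^{-2}$. Hence $W\succeq-I$ on $P_UV$, which has dimension at least $k-1$. So $W|_U$ has at most $\ell\le\varepsilon\dim U$ eigenvalues below $-1$. Since $W$ is independent of $U$, Fact 1(ii) applies. Finally, $\delta$ was arbitrary. □

**Lemma 5** *Let $k<n^{0.6}$ and $\tau=n^{0.45}$. With high probability, every bad point has $R\le Cn^{0.3}$, and every $\omega$ satisfies $\det(AA^\top+\tau^2I)\le n!\,e^{4n^{0.95}}$.*

*Proof.* Fix $\omega$ and put $j=\lceil n^{0.6}\rceil$. The map $\sqrt2T(y,\cdot)$ on $\{e_0,y\}^\perp$ is an $m\times(n-1)$ standard Gaussian matrix independent of $W$. Choose a $j$-dimensional space annihilated by its first $n-1-j$ rows. On this space the remaining rows, at most $j+1$ in number, have squared Frobenius norm at most $2j^2$, except with probability $e^{-cj^2}$.

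Hence $\|T(y,z)\|^2\le2j\|z\|^2$ on a subspace of dimension at least $j/2$. By Fact 1(iii), except with probability $e^{-cj^2}$, this subspace contains a unit $z$ with $z^\top Wz\le-\sqrt{j/2}$.

An $n^{-5}$-net of $\Omega$ has $e^{Cn\log n}$ points. By a union bound and (3), every $\omega$ admits a unit $z\perp e_0$ with $\|T(y,z)\|^2\le3j$ and $z^\top Q(\mu)z\le-\sqrt j/2$. At a bad point, (5) gives $12j/R-\sqrt j>-1$. Thus $R\le C\sqrt j$.

For the determinant, expansion in principal minors gives

$$\mathbb E\det(AA^\top+\tau^2I)=\sum_i\binom{m-1}{i}\frac{n!\,\tau^{2i}}{(k+1+i)!}\le n!\sum_i\frac{(n\tau^2)^i}{(i!)^2}\le n!\,e^{2\tau\sqrt n}.$$

Its logarithm is $(\sqrt n/\tau)$-Lipschitz in $A$. It therefore exceeds $\log n!+3n^{0.95}$ with probability at most $e^{-n^{1.8}/2}$. The same net completes the proof. □

**Theorem 1** *Fix $\delta>0$.*

*(i) If $k\ge(1+\delta)\kappa_*\sqrt n$, then with high probability there is no bad point. In particular, (6) holds with $\gamma=n^{-6}$, and every local minimizer of $v$ is feasible.*

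*(ii) If $k\le\kappa_*\sqrt n$, then with high probability every separated set of bad points has at most $\exp(n\Sigma(k/\sqrt n)+o(n))$ elements.*

*Proof.* For $k\ge n^{0.6}$, Lemma 4 and a union bound over an $n^{-5}$-net give (i). Let $k<n^{0.6}$, so that $k\log n=o(n)$. A net would lose the constant here, so we compare volumes instead. Define

$$G_1(\omega)=\sqrt2P_0Q(\mu)y,\qquad G_2(\omega)=P_{\mu^\perp}F(y),\qquad\varrho_1=n^{-5},\qquad\varrho_2=n^{-5.1}.$$

Let $\mathcal A$ be the set of $\omega$ at which $\mathcal D(\omega)$ holds and $\|G_i(\omega)\|\le(1+n^{-0.04})\varrho_i$ for $i=1,2$.

The vectors $G_1,G_2$ and the event $\mathcal D$ are independent. The vectors have dimensions $n$ and $m-1$, and covariances at least the identity. Let $V_j$ be the volume of the unit ball of $\mathbb R^j$. Since $\operatorname{vol}(\Omega)(2\pi)^{-(n+m-1)/2}=(e/n)^ne^{o(n)}$, we obtain

$$\mathbb E\operatorname{vol}(\mathcal A)\le(e/n)^n\,V_nV_{m-1}\,\varrho_1^n\varrho_2^{m-1}\,e^{o(n)}\sup_\omega\mathbb P(\mathcal D(\omega)). \tag{8}$$

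Now assume (3) and the conclusions of Lemma 5. Let $(y,\mu)$ come from a bad point, so that $F=R\mu$ and $\|G_1\|\le n^{-6}$. Consider $u\perp y$ and $u'\perp\mu$ with

$$2(\|Au\|^2+\tau^2\|u\|^2)\le\varrho_2^2,\qquad\|A^\top u'\|^2+\tau^2\|u'\|^2\le\varrho_1^2. \tag{9}$$

Let $\omega'$ be obtained by normalizing $y+u$ and $\mu+u'$. Because $u'\perp F$, we have $\sqrt2Q(u')y=A^\top u'$. Hence

$$\|G_1(\omega')\|\le n^{-6}+\varrho_1+C\sqrt n\,\varrho_2/\tau\le(1+Cn^{-0.05})\varrho_1 .$$

Subtracting $(R+\sqrt2\langle g,u\rangle)(\mu+u')$ from (4) gives

$$\|G_2(\omega')\|\le\varrho_2+R\|u'\|+C\sqrt n\,\|u\|(\|u\|+\|u'\|)\le(1+Cn^{-0.05})\varrho_2 .$$

Together with Lemma 4(i), this shows that $\omega'\in\mathcal A$.

The normalization map has Jacobian $1-o(1)$ on (9). Also, $\det(A^\top A+\tau^2I)=\tau^{2r}\det(AA^\top+\tau^2I)$. By Lemma 5, each bad point therefore contributes to $\mathcal A$ a region of volume at least

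$$V_nV_{m-1}\,\varrho_2^n\varrho_1^{m-1}\,2^{-n/2}e^{-o(n)}/n!\,. \tag{10}$$

Separated points contribute disjoint regions. The ratio of (8) to (10) is $2^{n/2}e^{o(n)}\sup_\omega\mathbb P(\mathcal D(\omega))$. Both assertions follow from Markov's inequality and Lemma 4(ii), or the bound $\mathbb P(\mathcal D)\le1$ when $k<n^{0.1}$. □

The net argument for large $k$ follows the idea of [13]. The volume comparison removes the logarithm and identifies the constant.

### 4.2 Failure of the first-order condition

To prove that degenerate points exist, we use the second moment method, which Subag [18] applied to zero sets. Fix $D\ge20$, and put $s=n^{-D}$ and $\sigma=s^2$. Let $\varphi_t$ be the density of $N(0,t^2I)$ on $\mathbb R^m\times y^\perp$. Define

$$w_0(\omega)=\frac{\varphi_\sigma(F-s\mu,\ g)}{\varphi_{\sqrt{1+\sigma^2}}(s\mu,\ 0)} .$$

Then $\mathbb Ew_0=1$. Under the law with density $w_0$, the pair $(F,g)$ is Gaussian with mean $(s\mu,0)/(1+\sigma^2)$ and covariance at most $\sigma^2I$. Call $\omega$ *regular* if

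$$\|F-s\mu\|\le n\sigma,\qquad\|g\|\le n\sigma,\qquad\lambda_{\min}(AA^\top)\ge n^{-4},\qquad|y_0|\ge1/n .$$

Let $d\omega$ be the uniform probability measure on $\Omega$. By Lemma 1 and Gaussian tail bounds,

$$\mathbb E\int w_0(\omega)\,1_{\{\omega\text{ is not regular}\}}\,d\omega=o(1). \tag{11}$$

For two pairs $\omega,\omega'$, primes denote objects at $\omega'$. Put

$$q=\langle y,y'\rangle,\qquad a=\langle\mu,\mu'\rangle,\qquad E=\{y,y'\}^\perp .$$

Write $y^\perp=\mathbb Re\oplus E$ and $y'^\perp=\mathbb Re'\oplus E$, with unit vectors $e,e'$. The *bulk equations* are the $m-2$ matrices $Q(\lambda)$, where $\lambda$ runs over an orthonormal basis of $\{\mu,\mu'\}^\perp$. Under $d\omega\,d\omega'$, the density of $(q,a)$ satisfies

$$\pi(q,a)\le Cn(1-q^2)^{(n-2)/2}(1-a^2)^{(m-3)/2}.$$

Call $(q,a)$ *small* if $|q|,|a|\le n^{-0.23}$, and *central* if $|q|,|a|\le n^{-0.42}$. Let $\rho_0(q,a)=\mathbb E[w_0w_0']$.

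**Lemma 6** *Let $\alpha n\le m\le n$ for a fixed $\alpha>0$. Then $\rho_0\le1+o(1)$ on the central region, and everywhere*

$$\pi\rho_0\le n^C\min\{(1+q^2)^{-m/2},\ e^{-cn(q^2+a^2)}\}.$$

*Proof.* Add independent $N(0,\sigma^2I)$ noise to $(F,g)$ and to $(F',g')$. Then $\rho_0$ is the joint density of the noisy vectors at $(s\mu,0),(s\mu',0)$, divided by the product of the marginal densities.

Before adding noise, the canonical correlations fall into three orthogonal groups:

- $m-2$ of them equal $q^2$, from the values of the bulk equations;
- $n-1$ of them equal $|aq|$, from the components of $g,g'$ in $E$;
- the remaining three are $\mathcal O(|q|+|a|)$.

The noise divides each correlation by $1+\sigma^2$. So each factor $(1-\rho^2)^{-1/2}$ in (7) is at most $2/\sigma$, and the exponentials contribute at most $e^{s^2}$ in total. The central bound follows.

Bounding five of the factors by $2/\sigma$ gives $\rho_0\le n^C(1-q^4)^{-(m-2)/2}(1-a^2q^2)^{-(n-3)/2}$. Since $1-q^2\le1-a^2q^2$,

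$$\pi\rho_0\le n^C(1+q^2)^{-m/2}\Big(\frac{1-a^2}{1-a^2q^2}\Big)^{(m-3)/2}.$$

The last fraction is at most $e^{-a^2(1-q^2)}$. Finally, $\log(1+q^2)+a^2(1-q^2)\ge(q^2+a^2)/4$. □

**Theorem 2** *Fix $\alpha>0$ and $D\ge20$, and let $\alpha n\le m\le n$. With high probability there is an infeasible $x$ with $\|x\|\le n$ and $\|\nabla v(x)\|\le n^{4-D}\|c(x)\|$.*

*Proof.* By Lemma 6, $\int w_0\,d\omega$ has mean $1$ and second moment $1+o(1)$. By (11), a regular pair $(y,\mu)$ exists with high probability. Let $x$ have lift $\pm y$, so that $\|x\|\le n$, and put $\hat\mu=F/\|F\|$. Then $\|\hat\mu-\mu\|\le2ns$ and $\|Q(\mu)y\|\le3s$. Now apply (3) and (5) with $\hat\mu$. □

### 4.3 Below the threshold

Throughout this subsection, $k\le\kappa_*\sqrt n$ and $D=20$. We refine the weight to

$$w(\omega)=w_0(\omega)\,1_{\mathcal H(\omega)}/p .$$

By independence, $\mathbb Ew=1$, and (11) also holds for $w$.

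**Lemma 7** *Assume (3). If $\omega$ is regular and $\mathcal H(\omega)$ holds, then $v$ has an infeasible local minimizer whose lift is within $2n^{-7}$ of $\pm y$.*

*Proof.* Let $u\perp y$ with $\|u\|\le n^{-7}$, and put $u_\perp=u-P_Ku$. Then $\|Au\|\ge n^{-2}\|u_\perp\|$ and $u^\top Wu\ge\|u\|^2/n-4n\|u\|\|u_\perp\|$. By (4),

$$\begin{aligned}2\|F(y+u)\|&\ge\langle\mu,F(y+u)\rangle+n^{-3}\|P_{\mu^\perp}F(y+u)\|\\&\ge\frac s2+u^\top Wu+n^{-5}\|u_\perp\|-n^{-2}\|u\|^2\ \ge\ \frac s2+\frac{\|u\|^2}{2n}.\end{aligned}$$

Define $x(u)$ by $(1,x(u))=(y+u)/(y_0+u_0)$. This maps the ball $\|u\|\le n^{-7}$ homeomorphically onto a compact neighborhood of $x(0)$. On it, $\|c(x(u))\|=(1+o(1))\|F(y+u)\|/y_0^2>0$. Since $\|F(y)\|\le2s$, the boundary values of $\|c\|$ exceed $n^4\|c(x(0))\|$. The minimum is therefore positive and is attained in the interior. □

It remains to estimate $\mathbb E[ww']$. Let $\mathbb Q$ be the law with density $w_0w_0'/\rho_0$. This density is a product of a factor for the bulk equations and a factor for the other two equations. It depends only on the vectors $Q_iy$ and $Q_iy'$, as do $K$ and $K'$. Hence, under $\mathbb Q$, the matrices $Q_i|_E$ are still independent GOE matrices, independent of those vectors.

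Let $B$ and $B'$ be the bulk rows of $A$ and $A'$. Their kernels $\tilde K\supset K$ and $\tilde K'\supset K'$ have dimension $r+1$. Separating the directions $e$ and $e'$, we can write

$$B=[\,h,\ B_E\,],\qquad B'=[\,h',\ qB_E+\sqrt{1-q^2}\,\Gamma\,]. \tag{12}$$

Under $\mathbb Q$, the matrices $B_E$ and $\Gamma$ are standard Gaussian, independent of each other and of $(h,h')$. Each of $h,h'$ has independent centered Gaussian entries with a common variance in $[(1-q^2)/(1+q^2),\,1]$. The lower endpoint is the variance of $\sqrt2\,y^\top Q_1e$ given $y^\top Q_1y$ and $y'^\top Q_1y'$.

Put $\theta=n^{-0.24}$ and $S=P_E\tilde K$. Let $\ell$ be the smallest codimension of a subspace $K_1'\subset\tilde K'$ on which $\|P_Sz\|\le\theta\|z\|$. Define

$$\mathcal G=\{\ell=0,\ \ \|P_{\tilde K}e\|\le\theta,\ \ \|P_{\tilde K'}e'\|\le\theta\}.$$

**Lemma 8** *If $|q|\le1-1/\log n$, then $\mathbb Q(\ell\ge i)\le e^{-cin^{0.51}}$ for all $i\ge1$, and $\mathbb Q(\mathcal G^c)\le e^{-cn^{0.51}}$.*

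*Proof.* Put $j=\lceil n^{0.51}\rceil$. We may assume $i\le r+1\le j$.

The matrix $B'$ is standard Gaussian with one column contracted. Complete it to a square matrix by adding $k+2$ rows, and apply Fact 2 with $2j$. Except with probability $e^{-cj^2}$, we obtain $\|B'^\top u\|\le Cjn^{-1/2}\|u\|$ on a space of dimension at least $2j-k-2\ge j+1$. The same bound holds for the restriction $B_1'$ of $B'$ to $S^\perp\cap y'^\perp$.

Within the span of the $j+1$ lowest left singular vectors of $B_1'$, choose a $j$-dimensional space orthogonal to $h$. Let $\Pi$ be the projection onto it. Since $B_E$ maps $S$ into $\mathbb Rh$, (12) gives

$$\Pi B'P_S=\sqrt{1-q^2}\,\Gamma_1,\qquad\Gamma_1:=\Pi\Gamma P_S .$$

Given $B$ and $B_1'$, the matrix $\Gamma_1$ is standard Gaussian of size $j\times\dim S$. For $z\in\tilde K'$, the equation $B'z=0$ implies

$$\sqrt{1-q^2}\,\|\Gamma_1z\|\le Cjn^{-1/2}\|z\| .$$

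Suppose $\Gamma_1$ has fewer than $i$ singular values below $\sqrt j/2$. Then $\|P_Sz\|\le C\sqrt{j\log n/n}\,\|z\|\le\theta\|z\|$ on a subspace of $\tilde K'$ of codimension less than $i$, so $\ell<i$.

Otherwise, $\Gamma_1$ is at Frobenius distance at least $\sqrt{ij}/4$ from the set of matrices whose singular values all exceed $3\sqrt j/4$. That set has probability at least $1/2$, because $\dim S=o(j)$. By Gaussian concentration, this case has probability at most $e^{-cij}$. This proves the first assertion.

After rescaling the coordinate along $e$ by a factor between $(2\log n)^{-1/2}$ and $1$, the space $\tilde K$ is uniformly distributed. The projection of $e$ onto a uniform space of this dimension has squared norm at most $j/n$, except with probability $e^{-cj}$. Thus $\|P_{\tilde K}e\|\le\theta$ outside that event. The same holds for $\tilde K'$. □

**Lemma 9** *(i) Always $\mathbb E[ww']\le\rho_0\,e^{o(n)}/p$.*

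*(ii) If $|q|\le1-1/\log n$, then $\mathbb E[ww']\le\rho_0\,e^{Cn^{0.52}}$.*

*(iii) If $(q,a)$ is small, then $\mathbb E[ww'1_{\mathcal G^c}]\le\rho_0\,e^{-cn^{0.51}}$.*

*Proof.* We have $\mathbb E[ww']=\rho_0\,\mathbb Q(\mathcal H\cap\mathcal H')/p^2$. Condition on all vectors $Q_iy$ and $Q_iy'$. Put $K_0=K\cap E$ and $K_0'=K'\cap E\cap K_1'$. Their dimensions are at least $r-1$ and $r-1-\ell$.

The matrices $Q(\mu)|_{K_0}$ and $Q(\mu')|_{K_0'}$ are GOE. They are positive semidefinite on $\mathcal H$ and $\mathcal H'$, respectively. Hence $\mathbb Q(\mathcal H)\le p_{r-1}$, and Lemma 3 gives (i).

Since $K_0\subset S$, the cross-covariance of these two matrices has norm at most $|a|\theta^2$. Use Fact 3, Lemma 3 and $p_r\ge e^{-Cn}$. The conditional probability of $\mathcal H\cap\mathcal H'$ is at most

$$(p_{r-1}\,p_{r-1-\ell})^{1/(1+|a|\theta^2)}\le p^2\exp\big(C(\ell+1)\sqrt n\log^2n+C|a|n^{0.52}\big).$$

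By Lemma 8, $\mathbb E_{\mathbb Q}\exp(2C\ell\sqrt n\log^2n)\le2$. This gives (ii). Part (iii) follows from the Cauchy–Schwarz inequality and the bound on $\mathbb Q(\mathcal G^c)$. □

The next estimate supplies the precision needed for a conclusion with high probability.

**Lemma 10** *If $(q,a)$ is small, then $\mathbb E[ww'1_{\mathcal G}]\le\exp(|a|n^{0.55}+Cn^{0.08})$. If $(q,a)$ is central, then $\mathbb E[ww'1_{\mathcal G}]\le(1+o(1))\exp(|a|n^{0.49})$.*

*Proof.* Condition on bulk equations in $\mathcal G$. Put $\Lambda=\mathbb Ry\oplus\tilde K$ and $\Lambda'=\mathbb Ry'\oplus\tilde K'$. These spaces have dimension $\mathcal O(\sqrt n)$, and

$$\|P_\Lambda P_{\Lambda'}\|\le|q|+4\theta\le\vartheta:=5n^{-0.23}.$$

Let $(\mu,\nu)$ and $(\mu',\nu')$ be orthonormal bases of $\operatorname{span}(\mu,\mu')$. Then $|\langle\nu,\nu'\rangle|=|a|$. Write $y\vee u=(yu^\top+uy^\top)/2$, and let $\operatorname{Sym}(V)$ be the symmetric matrices supported on $V$. Define

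$$\mathcal Y=y\vee\mathbb R^{n+1},\qquad\mathcal U=\mathcal Y\oplus\operatorname{Sym}(\tilde K)\oplus\mathbb RP_{\Lambda^\perp},\qquad\mathcal V=y\vee\Lambda .$$

We have $K=\tilde K\cap b^\perp$, where $b=\sqrt2P_{\tilde K}Q(\nu)y$. So, after its normalized bulk factor is removed, $w$ is a probability density that depends only on the projection of $(Q_i)$ onto

$$\mathcal S=(\mu\otimes\mathcal U)\oplus(\nu\otimes\mathcal V).$$

Let $\xi\in\mathcal S$ and $\xi'\in\mathcal S'$ have these densities, independently given the bulk. Let $\mathbb E_*$ denote expectation when the bulk is drawn from $\mathbb Q$. The product of the two bulk factors has mean at most $(1-q^4)^{-m/2}$. Lemma 2 therefore gives

$$\mathbb E[ww'1_{\mathcal G}]\le(1-q^4)^{-m/2}\ \mathbb E_*\Big[1_{\mathcal G}\prod_i(1-\rho_i^2)^{-1/2}\,e^{\langle\xi,\xi'\rangle}\Big], \tag{13}$$

where the $\rho_i$ are the principal cosines of $\mathcal S$ and $\mathcal S'$.

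*Step 1: the prefactor.* For a unit vector $u$, the squared projections of $y'\vee u$ onto the three summands of $\mathcal U$ are at most

$$C(q^2+\langle u,y\rangle^2),\qquad C\vartheta^2\|P_\Lambda u\|^2,\qquad C/n .$$

In particular, $\|P_{\mathcal U}P_{\mathcal V'}\|\le C\vartheta$, and hence $\max_i\rho_i\le C\vartheta$. Now sum these bounds over orthonormal bases of $\Lambda'$ and of $\mathbb R^{n+1}$ that contain $y'$. Use also $\operatorname{tr}(P_{\operatorname{Sym}(\tilde K)}P_{\operatorname{Sym}(\tilde K')})\le Cn\vartheta^4$, and the fact that a one-dimensional summand contributes at most $1$. We obtain

$$\operatorname{tr}(P_{\mathcal U}P_{\mathcal V'})\le C(\sqrt n\,q^2+n^{-0.42}),\qquad\operatorname{tr}(P_{\mathcal U}P_{\mathcal U'})\le C(nq^2+n^{0.08}).$$

Since $\mathcal V\subset\mathcal U$, it follows that

$$\sum_i\rho_i^2\le C(na^2q^2+n^{0.08}a^2+\sqrt n\,q^2+n^{-0.42}).$$

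Thus the whole prefactor in (13) is at most $e^{Cn^{0.08}}$. On the central region it is $1+o(1)$.

*Step 2: the exponent.* Decompose

$$\xi=\mu\otimes N+\nu\otimes\sqrt2\,(y\vee b)+\xi_0 .$$

Here $b$ is standard Gaussian in $\tilde K$. The vector $\xi_0$ collects $g$ and two components of $F$. It is Gaussian, with mean of norm at most $s$ and covariance at most $\sigma^2I$. The matrix $N$ is the projection of $W$ onto $\operatorname{Sym}(\tilde K)\oplus\mathbb RP_{\Lambda^\perp}$, so $|\operatorname{tr}N|=|\operatorname{tr}W|\le1$.

Given $b$, the event $\mathcal H$ constrains only the projection of $W$ onto $\operatorname{Sym}(K)+\mathbb RP_{y^\perp}$. That projection has operator norm at most $n^{1/4}\log n$. The rest of $N$, denoted by $N_1$, is standard Gaussian in dimension $r+1$. Set

$$X=n^{1/4}\log n+\|b\|+\|N_1\|_F+n^{10}\|\xi_0\|,\qquad\bar X=X+X'.$$

Chi-square estimates give, for $0\le\eta\le c$,

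$$\mathbb E_*e^{\eta\bar X^2}\le e^{C\eta\sqrt n\log^2n},\qquad\mathbb P_*(\bar X>n^{0.26})\le e^{-cn^{0.52}}. \tag{14}$$

Write $N=M+tI$ with $M\in\operatorname{Sym}(\Lambda)$. Then $\|N\|\le X$ and $\|M\|\le2X$. The trace condition gives $|t|\le CX/\sqrt n$, so $\|N\|_F\le Cn^{1/4}X$. From the identity $\langle N,N'\rangle=\langle M,M'\rangle+t'\operatorname{tr}M+t\operatorname{tr}N'$, and from $\tilde K'\perp y'$, we get

$$|\langle N,N'\rangle|\le Cn^{0.04}\bar X^2,\qquad\|P_{\tilde K'}Ny'\|\le2\vartheta^2X. \tag{15}$$

Expanding the inner product gives

$$|\langle\xi,\xi'\rangle|\le|a|\,|\langle N,N'\rangle|+\sqrt2\,|b'^\top Ny'|+\sqrt2\,|b^\top N'y|+(|aq|+|a|\vartheta^2+n^{-9})\bar X^2. \tag{16}$$

By (15), this is at most $C(|a|n^{0.04}+n^{-0.46})\bar X^2$. Hence (14) implies

$$\mathbb E_*[1_{\mathcal G}\,e^{2\langle\xi,\xi'\rangle}]\le\exp(|a|n^{0.55}+n^{0.05}). \tag{17}$$

This proves the first assertion.

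*Step 3: the central region.* We claim that

$$\mathbb P_*\big(\mathcal G,\ \bar X\le n^{0.26},\ |\langle N,N'\rangle|>n^{0.49}\big)\le e^{-cn^{0.44}}. \tag{18}$$

Let $O$ be Haar distributed on the rotations of $\mathbb R^{m-2}$ that fix $h$ and $h'$. Replacing $B_E$ by $OB_E$ in (12) changes neither the joint law nor $\tilde K$. Condition on $h,h',B_E$ and $\xi$. We may assume $X\le n^{0.26}$ and $\|P_{\tilde K}e\|\le\theta$. Outside an event of probability $e^{-cn}$, we also have $\|B_E\|\le3\sqrt n$.

Put $\tilde q=q/\sqrt{1-q^2}$. Up to scaling, the second block of $B'$ is $\Gamma+\tilde qOB_E$. Its density relative to the standard Gaussian law has second moment

$$\mathbb E_O\exp\big(\tilde q^2\operatorname{tr}(OB_EB_E^\top)\big)\le\exp(Cq^2n+Cq^4n^2)\le e^{Cn^{0.32}}. \tag{19}$$

Indeed, the trace has mean at most $18n$ and is $9n^{3/2}$-Lipschitz in $O$, so concentration on the rotation group applies.

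Suppose that this block were exactly standard Gaussian. Then the law of $N'$ would be invariant under conjugation by rotations $U$ of $E$. Fix $N'$ with $\|N'\|\le n^{0.26}$, $\|N'\|_F\le Cn^{0.51}$ and $|\operatorname{tr}N'|\le1$. The function $U\mapsto\langle N,UN'U^\top\rangle$ is $Cn^{0.77}$-Lipschitz, and its mean is

$$\langle N|_{E^\perp},N'|_{E^\perp}\rangle+\frac{\operatorname{tr}(N|_E)\operatorname{tr}(N'|_E)}{n-1}=\mathcal O(n^{0.04}).$$

For the first term, we used $Ny=0$ and $|e^\top Ne|\le2\theta^2X+|t|$. For the second, the trace condition makes both traces $\mathcal O(n^{0.26})$. By concentration, the function exceeds $n^{0.49}$ in modulus with probability at most $e^{-cn^{0.44}}$. The Cauchy–Schwarz inequality and (19) transfer this bound to the true law, proving (18).

Given the bulk and $\xi$, the variable $b'^\top Ny'$ is centered normal. By (15), its standard deviation is at most $Cn^{-0.2}$ when $X\le n^{0.26}$. The same holds for $b^\top N'y$. Thus, outside an event of probability $e^{-cn^{0.3}}$, both are at most $n^{-0.05}$ in modulus, and (16) gives

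$$\langle\xi,\xi'\rangle\le|a|n^{0.49}+o(1).$$

On the central region, the right side of (17) is at most $e^{2n^{0.13}}$. So the exceptional event contributes $o(1)$ to (13), by the Cauchy–Schwarz inequality. □

**Theorem 3** *Fix $\delta>0$ and let $0\le k\le(1-\delta)\kappa_*\sqrt n$. Let $\mathcal N$ be the largest size of a separated set of infeasible local minimizers of $v$. With high probability,*

$$\mathcal N=2^{n/2}\,3^{-k^2/4}\,e^{o(n)}.$$

*Proof.* The upper bound is Theorem 1(ii). For the lower bound, let $Z=\int w\,d\omega$ and $\Sigma=\Sigma(k/\sqrt n)$. Note that $\Sigma$ is bounded away from zero. We have $\mathbb EZ=1$, and we split $\mathbb EZ^2=\iint\pi\,\mathbb E[ww']\,dq\,da$ into five parts.

1. The region $|q|>1-1/\log n$ contributes at most $2^{-m/2}e^{o(n)}/p=e^{-n\Sigma+o(n)}$, by Lemmas 3, 6 and 9(i).
2. The other pairs that are not small contribute at most $\exp(-cn^{0.54}+Cn^{0.52})$, by Lemmas 6 and 9(ii).
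3. On small pairs, the event $\mathcal G^c$ contributes $o(1)$, by Lemmas 6 and 9(iii).
4. On small pairs that are not central, $\mathcal G$ contributes at most $e^{-cn^{0.16}}$. This follows from Lemma 10, from $\pi\le Cne^{-n(q^2+a^2)/4}$, and from $|a|n^{0.55}\le na^2/8+2n^{0.1}$.
5. On central pairs, $\mathcal G$ contributes at most $(1+o(1))\iint\pi\,e^{|a|n^{0.49}}\,dq\,da=1+o(1)$, by Lemma 10 and because $\sqrt n\,a$ is subgaussian.

Hence $Z\to1$ in probability. Let $\mathcal T$ be the set of regular pairs at which $\mathcal H$ holds. By (11) for $w$, by part 1 and by Markov's inequality, with high probability

$$\int_{\mathcal T}w\,d\omega\ge\frac12,\qquad\iint_{|q|>1-1/\log n}ww'\,d\omega\,d\omega'\le e^{-n\Sigma+o(n)}. \tag{20}$$

Choose a maximal family in $\mathcal T$ whose mutual overlaps satisfy $|q|\le1-1/(4\log n)$. Partition $\mathcal T$ into cells by assigning each pair to a member of the family with which $|q|>1-1/(4\log n)$. Two pairs in one cell then have $|q|>1-1/\log n$. By (20) and the Cauchy–Schwarz inequality, there are at least $e^{n\Sigma-o(n)}$ cells. Lemma 7 gives an infeasible local minimizer for each member of the family, and these minimizers are separated. □

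**Remark 1** The minimizers in Lemma 7 are enclosed by barriers. So, for any continuous $f$, any bounded set of multipliers $\lambda$ and all large $\beta$, the augmented Lagrangian $f+\langle\lambda,c\rangle+\beta v$ has an infeasible local minimizer inside each barrier. The same barriers give spurious minimizers of $\|F\|$ on the sphere. For quadratic systems, the uniform landscape argument of [13] therefore cannot be extended below $\kappa_*\sqrt n$. The minimizers we construct have polynomially small violation, so they obstruct high accuracy. We do not claim that a particular trajectory reaches one.

## 5 Oracle complexity analysis

The argument below combines (6) with the usual analysis of variance reduction for a nonconvex regularizer; compare [22].

**Theorem 4** *Suppose that Assumption 1 and (6) hold. From any $x^0$, Algorithm 1 uses $\mathcal O(\epsilon^{-3})$ stochastic gradients, and*

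$$\mathbb E\|\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda\|^2=\mathcal O(\epsilon^2),\qquad\mathbb E\|c(\bar x)\|^2=\mathcal O(\epsilon^2),\qquad\mathbb E\|\bar\lambda\|^2=\mathcal O(1).$$

*The constants are polynomial in $1/\gamma$, $L$, $\|c(x^0)\|$ and $f(x^0)-\inf f$. If $k\ge(1+\delta)\kappa_*\sqrt n$, then with high probability over the constraints this holds with $\gamma=n^{-6}$, simultaneously for all objectives satisfying Assumption 1 and all starting points.*

*Proof.* Let $(z_i,\beta_i)$ be the successive values of $(x,\beta)$ in line 2, and put $u_i=\beta_i\|c(z_i)\|$. The decrease of the subproblem objective gives $\|z_{i+1}-z_i\|\le u_i/\sqrt{2\beta_i}$. Its two stationarity conditions and (6) give

$$\gamma\beta_i\|c(z_{i+1})\|\le2\|z_{i+1}-z_i\|+3 .$$

Since $\beta_i\ge32/\gamma^2$, we obtain $u_{i+1}\le u_i/2+6/\gamma$. So the $u_i$ are bounded, and the step lengths are bounded by a geometric sequence. Therefore $\Delta:=f(x^1)+\beta v(x^1)-\inf f$ is bounded by a polynomial in the stated quantities, independently of $\epsilon$.

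Put $\Phi=f+\beta v$, $e_t=d^t-\nabla f(x^t)$ and $s_t=x^{t+1}-x^t$. Smoothness of $f$, the decrease of the subproblem objective and Young's inequality give

$$\Phi(x^{t+1})\le\Phi(x^t)+\frac{\|e_t\|^2}{4L}-2L\|s_t\|^2 .$$

The standard recursion for the momentum error [17, Lemma 8] is

$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha)\mathbb E\|e_t\|^2+\frac{2L^2}{b}\big(\alpha^2+\mathbb E\|s_t\|^2\big).$$

Since $\mathbb E\|e_1\|^2\le L^2/b$, summation gives $\sum_t\mathbb E\|e_t\|^2\le3L^2+4L^2\sum_t\mathbb E\|s_t\|^2$. Combining this with the descent inequality yields $\sum_t\mathbb E\|s_t\|^2\le\Delta/L+1$.

The residual $r_t=\nabla f(x^{t+1})+\beta\nabla v(x^{t+1})$ satisfies $\|r_t\|\le\epsilon+\|e_t\|+9L\|s_t\|$. Averaging over the $b^2$ iterations proves the first bound.

Finally, $\beta\|\nabla v(x^{t+1})\|\le L+\|r_t\|$ and $\beta\nabla^2v(x^{t+1})\succeq-(8L+1)I$. By (6),

$$\gamma\beta\|c(x^{t+1})\|\le\max\{L+\|r_t\|,\ 8L+1\}.$$

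This bounds the multiplier. Since $\beta\ge1/(\gamma\epsilon)$, it also bounds the violation. The last assertion follows from Theorem 1(i). □

As in [17], this count concerns stochastic gradients. Algorithm 1 also solves deterministic subproblems that use second derivatives of the constraints.

## 6 Conclusion

For Gaussian quadratic equality constraints, infeasible local minimizers appear when $n-m$ falls below $\sqrt{2n\log_32}$. Above this threshold, a curvature qualification holds globally and gives the $\mathcal O(\epsilon^{-3})$ complexity bound from any starting point. Below it, the typical instance has exponentially many infeasible local minimizers. It remains open here whether the threshold is the same for non-Gaussian data, and how it changes with inequality constraints or a planted solution.
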